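# Undecidable flat modal fixpoint logics with the converse modality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Enqvist showed that the Kozen-Park axioms are Kripke complete for flat modal fixpoint logics with converse, provided that each connective is disjunctive and looks either forward or backward. We ask what remains when a single connective is the disjunction of one formula of each kind. Is derivability still decidable, and can one tell whether the system is complete? Both answers are negative. For one such connective the set of theorems is $\Sigma^0_1$-complete, although the set of valid formulas is decidable. The set of such connectives whose system is Kripke complete is $\Pi^0_2$-complete, so no recursively enumerable generalization of disjunctiveness captures completeness. Moreover, every computable bound on proof length fails for some complete system of this kind.

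## 1 Introduction

A *flat modal fixpoint logic* extends basic modal logic with connectives $\sharp_\chi$, each denoting the least fixpoint of a modal formula $\chi(x,\vec q)$. Computation tree logic $\mathtt{CTL}$ and the logic of common knowledge are examples. Each such language has an obvious proof system, which adds a pre-fixpoint axiom and an induction rule for every connective. For the full modal $\mu$-calculus, this system is due to Kozen [6] and was proved complete by Walukiewicz [17]. Tamura [13] recently extended the result to the hybrid $\mu$-calculus.

Completeness does not automatically pass to fragments, since a proof by induction may need an invariant that the fragment cannot express. The known positive results therefore place syntactic conditions on $\chi$. Santocanale and Venema [11] treat *untied* and *harmless* connectives, and handle the others with additional axioms and rules. Schröder and Venema [12] treat *admissible* connectives in a coalgebraic setting.

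Closest to this paper is the work of Enqvist [5], who adds the converse modality. He proves completeness when every connective is *forward-looking disjunctive* or *backward-looking disjunctive*, and deduces that the free algebras are constructive. He asks for a wider notion of disjunctiveness that lets the two directions mix, and whether the restriction can be dropped altogether.

The mildest way to mix directions is to form $\chi_F\vee\chi_B$, where $\chi_F$ is forward-looking and $\chi_B$ is backward-looking. We call such connectives *two-sided*. Completeness can fail for them (Example 1), and this raises two questions that do not seem to have been considered. Is the set of theorems at least decidable? And is there an effective description of the connectives for which completeness holds?

We answer both questions with one construction. From a register machine $P$ we compute a two-sided connective and a sequence of valid formulas $\pi_n$, such that $\pi_n$ is provable exactly when $P$ halts on input $n$. We then show that there is no other obstacle to completeness: if $P$ halts on all inputs, then every valid formula is provable. Hence derivability can be $\Sigma^0_1$-complete, and Kripke completeness is a $\Pi^0_2$-complete property of the connective. By contrast, the system with $\chi_F$ and $\chi_B$ as separate connectives is always complete and decidable, by [5] and [16]. The construction uses the converse modality, and we make no claim about connectives without it.

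Undecidability of Kripke completeness is familiar for *axiomatic extensions* of modal and tense logic. It goes back to Thomason [15] and was developed by Chagrov (see [2, Chapters 16–17]); Chen and Takahashi [3] give recent results for transitive tense logics. There the machine is written into axioms that restrict the class of frames. Our systems are sound on all frames, and their only extra principles say that $\sharp_\chi$ is a least pre-fixpoint. Another relative is Kuznetsov's theorem that action logic is undecidable [8], but in that case the intended infinitary theory is undecidable as well.

Several ingredients are borrowed. Our description of machines follows Chagrov's method, and the idea of linking halting to the existence of suitable substitutions in a decidable logic comes from Wolter and Zakharyaschev [18]. Proving incompleteness with algebras of finite and cofinite sets goes back to Thomason [14]. The ranking of atoms in Section 6 is the usual application of the induction rule, as in [4, 5, 7].

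We assume the basics of modal logic [1] and computability theory [10].

## 2 Flat fixpoint logics and two-sided connectives

### 2.1 Syntax and semantics

We use the notation of [5]. The basic language has the boolean connectives and two diamonds, $\Diamond^F$ and $\Diamond^B$, with duals $\Box^F$ and $\Box^B$. In a Kripke frame $(W,R)$ they quantify over successors and predecessors respectively.

A *fixpoint connective* is a basic formula $\chi(x,\vec q)$ that is positive in $x$. Given a set $\Gamma$ of connectives, we close the language under the operators $\sharp_\chi(\vec\theta)$ for $\chi\in\Gamma$. In a Kripke model, $\sharp_\chi(\vec\theta)$ denotes the least fixpoint of $\chi(-,\vec\theta)$. A formula is *valid* if it holds at every point of every Kripke model. Since these formulas translate effectively into the two-way $\mu$-calculus, validity is decidable, uniformly in the connectives [16].

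For a finite set $\Phi$, put $\nabla^F\Phi=\bigwedge_{\varphi\in\Phi}\Diamond^F\varphi\wedge\Box^F\bigvee\Phi$, and define $\nabla^B\Phi$ likewise.

**Definition 1.** The *forward-looking disjunctive* formulas are given by
$$\varphi::=\bot\mid\top\mid x\mid\theta\wedge\varphi\mid\varphi\vee\varphi\mid\nabla^F\{\varphi,\dots,\varphi\},$$
where $\theta$ is any basic formula not containing $x$. The *backward-looking disjunctive* formulas are defined with $\nabla^B$ in place of $\nabla^F$. A connective is *two-sided* if it is the disjunction of a forward-looking and a backward-looking disjunctive formula.

We allow $x$-free formulas, and boxes and diamonds of the appropriate direction, inside these grammars. They abbreviate $\theta\wedge\top$, $\nabla\emptyset\vee\nabla\{\varphi\}$ and $\nabla\{\varphi,\top\}$ respectively.

### 2.2 Axiom systems

The system $\mathbf{MLC}_\Gamma$ contains the minimal tense logic: tautologies, normality and additivity of both diamonds, the schemata $\varphi\to\Box^F\Diamond^B\varphi$ and $\varphi\to\Box^B\Diamond^F\varphi$, modus ponens, and replacement of equivalents. For each $\chi\in\Gamma$ it also has the Kozen-Park axiom and rule:
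$$\chi(\sharp_\chi\vec\theta,\vec\theta)\to\sharp_\chi\vec\theta,\qquad\qquad
\frac{\chi(\gamma,\vec\theta)\to\gamma}{\sharp_\chi\vec\theta\to\gamma}.$$
We write $\mathbf{MLC}_\chi$ when $\Gamma=\{\chi\}$. These systems are sound. A system is *Kripke complete* if it proves every valid formula of its language. Its free (Lindenbaum-Tarski) algebra is *constructive* if in that algebra each $\sharp_\chi\vec\theta$ is the join of the finite approximants $\chi^k(\bot,\vec\theta)$.

Our main results are the following.

**Theorem 1.** *From a register machine $P$ one can compute a two-sided connective $\chi_P$, and from $P$ and $n$ a valid formula $\pi_n$, of length $O(n)$ for fixed $P$, with the following properties.*

1. *$\mathbf{MLC}_{\chi_P}\vdash\pi_n$ iff $P$ halts on input $n$. The same holds for $\mathbf{MLC}_{\{\chi_P\}\cup\Delta}$, if $\Delta$ is any set of connectives in which $x$ never occurs under a backward modality.*
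2. *The following are equivalent: $P$ halts on every input; $\mathbf{MLC}_{\chi_P}$ is Kripke complete; the free algebra of $\mathbf{MLC}_{\chi_P}$ is constructive.*

**Theorem 2.**

1. *For some two-sided $\chi$, the set of theorems of $\mathbf{MLC}_\chi$ is $\Sigma^0_1$-complete.*
2. *The set of connectives $\chi$ such that $\mathbf{MLC}_\chi$ is Kripke complete is $\Pi^0_2$-complete. So is its restriction to two-sided connectives.*
3. *From an algorithm enumerating a set $\mathcal D$ of connectives, each of which has a Kripke complete system, one can compute a two-sided $\chi\notin\mathcal D$ whose system is Kripke complete.*
4. *For every total computable $f$ there is a two-sided $\chi$ such that $\mathbf{MLC}_\chi$ is Kripke complete, but has theorems $\pi_n$ of length $O(n)$ with no derivation of at most $f(n)$ symbols.*

We present derivations in tense logic by speaking of points, successors and predecessors. Each such argument treats fixpoint formulas as variables and uses finitely many earlier theorems as global assumptions. It yields a derivation because the minimal tense logic is complete for global consequence.

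### 2.3 Algebraic semantics

Let $\mathfrak A$ be a family of subsets of a frame that is closed under the boolean operations and both diamonds. Suppose that for all $\chi\in\Gamma$ and all $\vec b$ in $\mathfrak A$, the map $\chi(-,\vec b)$ has a least pre-fixpoint *among the members of $\mathfrak A$*. Then we call $\mathfrak A$ an *$\mathbf{MLC}_\Gamma$-algebra* and interpret $\sharp_\chi\vec b$ as this member. By induction on derivations, every theorem holds everywhere under every valuation in $\mathfrak A$.

**Example 1.** Let $\chi=\Diamond^Fx\vee(q\wedge\Box^Bx)$. In a Kripke model, the least fixpoint of $p\wedge\Box^Bx$ is closed under predecessors, so it is a pre-fixpoint of $\chi(-,p)$. Thus $\sharp_\chi p\to p$ is valid.

Now take two disjoint rays, each a copy of $\omega$ with the successor relation, and let $\mathfrak A$ consist of the finite and cofinite sets. Let $b\in\mathfrak A$. If $b$ contains neither ray, the true least fixpoint of $\chi(-,b)$ is finite. If $b$ contains a ray, then so does every pre-fixpoint. A pre-fixpoint in $\mathfrak A$ is then cofinite and closed under predecessors, so it is the whole frame.

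Hence $\mathfrak A$ is an $\mathbf{MLC}_\chi$-algebra. It refutes $\sharp_\chi p\to p$ when $p$ fails only at the first point of one ray.

What is missing in this example is a name for the set of points reachable from a given set. Our connective will have a similar defect. It will also have a second component that supplies the missing name, but only when it is given evidence that $P$ halts.

## 3 Connectives from machines

Fix a register machine $P$ [9] with registers $1,\dots,r$ and labels $0,\dots,\ell$. Each label $j<\ell$ carries one instruction:

- $\mathrm{inc}(i,j')$: increment register $i$ and go to $j'$; or
- $\mathrm{dec}(i,j',j'')$: if register $i$ is positive, decrement it and go to $j'$, and otherwise go to $j''$.

On input $n$ the machine starts in the configuration $(0;n,0,\dots,0)$. It halts if it reaches the label $\ell$.

### 3.1 Sorts

We need variable-free formulas
$$\mathsf O,\ \mathsf I,\ \mathsf T,\ \mathsf M,\ \mathsf X,\ \mathsf N,\ \mathsf Q_0,\dots,\mathsf Q_\ell,\ \mathsf K_1,\dots,\mathsf K_r,$$
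called *sorts*. Number them $0,\dots,s-1$. Let $\tau_i=(\Diamond^B)^i\top\wedge(\Box^B)^{i+1}\bot$, which says that the longest backward path has length $i$. Sort number $i$ is the formula
$$\Diamond^B\tau_s\wedge\Diamond^B\tau_i\wedge\bigwedge_{j<s,\ j\ne i}\neg\Diamond^B\tau_j .$$
The sorts are pairwise inconsistent and use only backward modalities. A point that has a sort satisfies none of $\tau_0,\dots,\tau_s$.

Any assignment of sorts to the points of a frame can be realized by *decorating* the frame. Add new points $z_0Rz_1R\cdots Rz_s$, together with edges $z_sRu$ and $z_iRu$ for every old point $u$ assigned sort $i$. Each old point then has its assigned sort, and the new points have none.

We put $\mathsf S=\mathsf O\vee\mathsf I$. Informally, the $\mathsf S$-points form *stems* starting at *origins* $\mathsf O$. A stem is followed by a *tail*, in which *midpoints* $\mathsf M$ alternate with $\mathsf T$-points. A stem point with an $\mathsf X$-successor is faulty. The length of a stem will serve as the input to $P$.

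### 3.2 Describing a run

Put $\varphi^+=\Diamond^B((\mathsf S\vee\mathsf N)\wedge\varphi)$, and define *numerals* by $\kappa_0=\mathsf O$ and $\kappa_{m+1}=\kappa_m^+$. Let
$$\mathrm{Conf}_j(\varphi_1,\dots,\varphi_r)=\Diamond^F\Big(\mathsf Q_j\wedge\bigwedge_{i=1}^r\Diamond^F(\mathsf K_i\wedge\Diamond^F\varphi_i)\Big).$$
Write $\bar q=(q_1,\dots,q_r)$, and write $\bar q[i:\varphi]$ for this tuple with its $i$-th entry replaced by $\varphi$.

**Definition 2.** The formula $\beta(\bar q)$ is the conjunction of:

- $q_1\to\mathrm{Conf}_0(q_1,\mathsf O,\dots,\mathsf O)$;
- $\mathrm{Conf}_j(\bar q)\to\mathrm{Conf}_{j'}(\bar q[i:q_i^+])$, whenever $j$ carries $\mathrm{inc}(i,j')$;
- $\mathrm{Conf}_j(\bar q[i:q_i^+])\to\mathrm{Conf}_{j'}(\bar q)$ and $\mathrm{Conf}_j(\bar q[i:\mathsf O])\to\mathrm{Conf}_{j''}(\bar q[i:\mathsf O])$, whenever $j$ carries $\mathrm{dec}(i,j',j'')$;
- $\neg\mathrm{Conf}_\ell(\bar q)$.

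**Proposition 1.** *If $P$ halts on $n$, there is a finite set $\Theta_n$ of $r$-tuples of numerals such that $\vdash\kappa_n\to\bigvee_{\bar\theta\in\Theta_n}\neg\beta(\bar\theta)$.*

*Proof.* Take all tuples of numerals whose indices do not exceed the largest register value in the run. By induction along the run, $\kappa_n\wedge\bigwedge_{\bar\theta\in\Theta_n}\beta(\bar\theta)$ propositionally implies $\mathrm{Conf}_j(\kappa_{m_1},\dots,\kappa_{m_r})$ for each configuration $(j;m_1,\dots,m_r)$ of the run. For the last configuration this contradicts the last conjunct of $\beta$. ∎

### 3.3 The connective

**Definition 3.** There is a *link* from $u$ to $v$ if either

- $uRv$ and both points satisfy $\mathsf S$, or
- $uRyRv$ for some $y$, where $u$ satisfies $\mathsf S\vee\mathsf T$, $y$ satisfies $\mathsf M$ and $v$ satisfies $\mathsf T$.

The forward and backward diamonds for links are
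$$\langle f\rangle\varphi=(\mathsf S\wedge\Diamond^F(\mathsf S\wedge\varphi))\vee\big((\mathsf S\vee\mathsf T)\wedge\Diamond^F(\mathsf M\wedge\Diamond^F(\mathsf T\wedge\varphi))\big),$$
$$\langle b\rangle\varphi=(\mathsf S\wedge\Diamond^B(\mathsf S\wedge\varphi))\vee\big(\mathsf T\wedge\Diamond^B(\mathsf M\wedge\Diamond^B((\mathsf S\vee\mathsf T)\wedge\varphi))\big).$$

Put $[f]=\neg\langle f\rangle\neg$ and $\mathsf{ok}=\mathsf T\vee(\mathsf S\wedge\Box^F\neg\mathsf X)$. With $\vec q=(q_0,\bar q)$, define
$$C(x)=\mathsf{ok}\wedge[f]x\wedge(\mathsf O\vee\langle b\rangle x),$$
$$H(x,\vec q)=\mathsf M\wedge\Diamond^B\big((\mathsf S\wedge q_0\wedge\neg\beta(\bar q))\vee(\mathsf T\wedge\Diamond^B(\mathsf M\wedge x))\big).$$
Thus $Z\subseteq C(Z)$ says three things: all points of $Z$ are $\mathsf{ok}$; $Z$ is closed under outgoing links; and each point of $Z$ is an origin or has a link coming from $Z$.

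**Definition 4.** The connective $\chi_P(x,\vec q)$ is $\chi_F\vee\chi_B$, where
$$\chi_F=\neg(\mathsf{ok}\vee\mathsf M)\vee\langle f\rangle x$$
and
$$\begin{aligned}\chi_B={}&\big(\mathsf S\wedge\neg\mathsf O\wedge\Box^B(\neg\mathsf S\vee x)\big)\\
&\vee\big(\mathsf T\wedge\Box^B(\neg\mathsf M\vee\Box^B(\neg(\mathsf S\vee\mathsf T)\vee x))\big)\\
&\vee\big(\mathsf M\wedge\Box^B\big(\neg(\mathsf S\vee\mathsf T)\vee(\mathsf S\wedge(\neg q_0\vee\beta(\bar q)))\vee(\mathsf T\wedge\Box^B(\neg\mathsf M\vee x))\big)\big).\end{aligned}$$

This connective is two-sided. It also satisfies
$$\vdash\neg\chi_P(\neg x,\vec q)\leftrightarrow C(x)\vee H(x,\vec q).\tag{1}$$
Indeed, both sides fail outside $\mathsf{ok}\vee\mathsf M$. At an $\mathsf{ok}$ point, $\chi_F$ reduces to $\langle f\rangle x$ and $\chi_B$ to $\neg\mathsf O\wedge\neg\langle b\rangle\neg x$. At an $\mathsf M$-point only the last disjunct of $\chi_B$ can hold, and it is equivalent to $\neg H(\neg x,\vec q)$ because $\mathsf S$ and $\mathsf T$ are disjoint.

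From now on $\vdash$ refers to $\mathbf{MLC}_{\chi_P}$, and $\sharp=\sharp_{\chi_P}$. Define
$$c=\neg\mathsf M\wedge\neg\sharp(\bot,\dots,\bot),\qquad h(\vec\theta)=\mathsf M\wedge\neg\sharp\vec\theta .$$

**Proposition 2.**

1. *$\vdash\neg\sharp\vec\theta\leftrightarrow c\vee h(\vec\theta)$.*
2. *$\vdash c\leftrightarrow C(c)$. If $\vdash\gamma\to C(\gamma)$, then $\vdash\gamma\to c$.*
3. *$\vdash h(\vec\theta)\leftrightarrow H(h(\vec\theta),\vec\theta)$. If $\vdash\gamma\to H(\gamma,\vec\theta)$, then $\vdash\gamma\to h(\vec\theta)$.*

*In Kripke models, $c$ and $h(\vec\theta)$ denote the greatest fixpoints of $C$ and $H(-,\vec\theta)$.*

*Proof.* By (1) and duality, $\neg\sharp\vec\theta$ is provably a fixpoint of $C\vee H(-,\vec\theta)$, and it is implied by every provable post-fixpoint. Now $C(x)$ implies $\neg\mathsf M$ and is equivalent to $C(\neg\mathsf M\wedge x)$. Likewise, $H(x,\vec q)$ implies $\mathsf M$ and is equivalent to $H(\mathsf M\wedge x,\vec q)$.

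This gives item 3. It also gives item 2 with $\neg\mathsf M\wedge\neg\sharp\vec\theta$ in place of $c$, for every $\vec\theta$. Any two formulas satisfying item 2 provably imply each other, so item 1 follows. The same argument applies to subsets of a Kripke model. ∎

**Definition 5.** Put
$$D_0=\mathsf S\wedge\mathsf{ok}\wedge\Box^F\neg\mathsf S,\qquad D_{i+1}=\mathsf S\wedge\mathsf{ok}\wedge\Box^F\neg\mathsf M\wedge\Box^F(\mathsf S\to D_i).$$
The formula $\pi_n$ is $\mathsf O\wedge D_n\to\neg\sharp(\bot,\dots,\bot)$. It is provably equivalent to $\mathsf O\wedge D_n\to c$.

**Proposition 3.** *Each $\pi_n$ is valid.*

*Proof.* Let $u$ satisfy $\mathsf O\wedge D_n$, and let $Z$ be the set of points reachable from $u$ by zero or more links. A link into an $\mathsf S$-point is an edge from an $\mathsf S$-point, so each $\mathsf S$-point of $Z$ satisfies some $D_i$. The other points of $Z$ satisfy $\mathsf T$. Hence all points of $Z$ are $\mathsf{ok}$, and $Z\subseteq C(Z)$. So $u$ satisfies $c$. ∎

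## 4 Using halting runs to build invariants

The next proposition formalizes the preceding proof inside the system. The set $Z$ is defined with the help of $h$, and this is where halting is needed.

**Proposition 4.** *Let $U_0,\dots,U_k$ be formulas, and put $U_{k+1}=\bot$. Suppose that for all $i\le k$:*

- (a) $\vdash U_i\to\mathsf S\wedge\mathsf{ok}$;
- (b) $\vdash U_0\to\mathsf O$ *and* $\vdash U_{i+1}\to\Diamond^BU_i$;
- (c) $\vdash U_i\to\Box^F(\mathsf S\to c\vee U_{i+1})$;
- (d) *either $P$ halts on $i$, or* $\vdash U_i\to\Box^F\neg\mathsf M$.

*Then $\vdash U_0\to c$.*

*Proof.* Put $U=U_0\vee\dots\vee U_k$ and
$$g=\bigvee\{h(U_i,\bar\theta)\mid i\le k,\ P\text{ halts on }i,\ \bar\theta\in\Theta_i\},\qquad g'=\mathsf T\wedge\Diamond^Bg.$$
Unfolding the disjuncts of $g$ gives
$$\vdash g\to\mathsf M\wedge\Diamond^B(U\vee g').\tag{2}$$
We also have
$$\vdash U\vee g'\to\Box^F(\mathsf M\to g).\tag{3}$$
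To see this, let $y$ be an $\mathsf M$-successor of $u$. If $u$ satisfies $U_i$, then $P$ halts on $i$ by (d), and $u$ satisfies $\mathsf S\wedge\kappa_i$ by (a) and (b). By Proposition 1, $u$ satisfies $\neg\beta(\bar\theta)$ for some $\bar\theta\in\Theta_i$. So $y$ satisfies $h(U_i,\bar\theta)$, by the first disjunct inside $H$. If instead $u$ satisfies $g'$, then some disjunct of $g$ holds at a predecessor of $u$. The same disjunct holds at $y$, by the second disjunct inside $H$.

Let $\gamma=c\vee U\vee g'$. By Proposition 2 it suffices to show $\vdash\gamma\to C(\gamma)$. For the disjunct $c$ this follows from $\vdash c\to C(c)$ and monotonicity. So consider a point satisfying $U\vee g'$.

- It is $\mathsf{ok}$, by (a) or because it satisfies $\mathsf T$.
- Its links to $\mathsf S$-points end in $c\vee U$ by (c), and its links to $\mathsf T$-points end in $g'$ by (3). So it satisfies $[f]\gamma$.
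- It satisfies $\mathsf O\vee\langle b\rangle\gamma$. For $U$ this follows from (a) and (b), and for $g'$ from (2). ∎

Define formulas $B_j$ by
$$B_0=c,\qquad B_{j+1}=c\vee\big(\mathsf S\wedge\mathsf{ok}\wedge\Box^F(\mathsf S\to B_j)\big).$$

**Proposition 5.**

1. *If $P$ halts on $n$, then $\vdash\pi_n$.*
2. *If $P$ halts on every input, then $\vdash\mathsf O\wedge B_d\to c$ for all $d\ge1$.*

*Proof.* For item 1, apply Proposition 4 with $k=n$, $U_0=\mathsf O\wedge D_n$ and $U_i=D_{n-i}\wedge\Diamond^BU_{i-1}$ for $1\le i\le n$. Condition (d) holds for $i<n$ by the definition of $D_{n-i}$, and for $i=n$ by assumption.

For item 2, take $k=d-1$, $U_0=\mathsf O\wedge\neg c\wedge B_d$ and $U_i=\neg c\wedge B_{d-i}\wedge\Diamond^BU_{i-1}$ for $1\le i<d$. Each $U_i$ implies $\mathsf S\wedge\mathsf{ok}\wedge\Box^F(\mathsf S\to B_{d-i-1})$, which gives (a) and (c). Conditions (b) and (d) are immediate. So $\vdash U_0\to c$, which is equivalent to the claim. ∎

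We shall also need a formula for infinite backward tails. Put
$$e=h(\bot,\dots,\bot),\qquad e'=\mathsf T\wedge\Diamond^Be,\qquad E=e\vee e',$$
$$\langle a\rangle\varphi=(\mathsf M\wedge\Diamond^B(\mathsf T\wedge\varphi))\vee(\mathsf T\wedge\Diamond^B(\mathsf M\wedge\varphi)).$$

**Proposition 6.**

1. *$\vdash E\leftrightarrow\langle a\rangle E$. If $\vdash\gamma\to\langle a\rangle\gamma$, then $\vdash\gamma\to E$.*
2. *$\vdash\mathsf M\wedge E\to h(\vec\theta)$ for every $\vec\theta$, and $\vdash\mathsf T\wedge E\to c$.*

*Proof.* Unfolding gives $\vdash e\leftrightarrow\mathsf M\wedge\Diamond^Be'$, and hence the first equivalence. If $\vdash\gamma\to\langle a\rangle\gamma$, then $\mathsf M\wedge\gamma$ is a provable post-fixpoint of $H(-,\bot,\dots,\bot)$, so it implies $e$. Consequently $\mathsf T\wedge\gamma$ implies $e'$. Since $\gamma$ implies $\mathsf M\vee\mathsf T$, it implies $E$.

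For item 2, $e$ is a provable post-fixpoint of every $H(-,\vec\theta)$. Moreover $\vdash e'\to C(e')$. Indeed, an $e'$-point is $\mathsf{ok}$, and by the unfolding of $e$ all its outgoing links end in $e'$ and some incoming link starts in $e'$. Now apply Proposition 2. ∎

## 5 Construction of a refuting algebra

**Proposition 7.** *Suppose that $P$ does not halt on $n$, and let $\Delta$ be as in Theorem 1. Then $\mathbf{MLC}_{\{\chi_P\}\cup\Delta}\nvdash\pi_n$.*

*Proof.* Let $(W,R)$ be obtained by decorating the frame with the following points and edges.

- There is a chain $a_0Ra_1Ra_2\cdots$. The point $a_0$ has sort $\mathsf O$, the points $a_1,\dots,a_n$ have sort $\mathsf I$, and the rest have sort $\mathsf N$.
- For $1\le i\le r$ and $m\in\omega$, there is a point $k_{i,m}$ of sort $\mathsf K_i$ with $k_{i,m}Ra_m$.
- For each configuration $\rho=(j;m_1,\dots,m_r)$ in the run on $n$, there is a point $w_\rho$ of sort $\mathsf Q_j$, with $a_nRw_\rho$ and $w_\rho Rk_{i,m_i}$ for all $i$.
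- There are two rays $y_0Rt_0Ry_1Rt_1\cdots$ and $y'_0Rt'_0Ry'_1Rt'_1\cdots$. The points $y_i,y'_i$ have sort $\mathsf M$, and the points $t_i,t'_i$ have sort $\mathsf T$. There is an edge $a_nRy_0$, but no such edge to $y'_0$.

The point $a_0$ satisfies $\mathsf O\wedge D_n$.

**Claim 1.** *The formula $\beta(\bar q)$ holds at $a_n$ under every valuation.*

*Proof of Claim 1.* The point $a_m$ satisfies $\mathsf O$ iff $m=0$. It satisfies $\varphi^+$ iff $m>0$ and $a_{m-1}$ satisfies $\varphi$. The point $a_n$ satisfies $\mathrm{Conf}_j(\varphi_1,\dots,\varphi_r)$ iff the run contains a configuration $(j;m_1,\dots,m_r)$ such that each $a_{m_i}$ satisfies $\varphi_i$. The conjuncts of $\beta$ therefore hold because the run contains the initial configuration, is closed under the instructions, and never reaches $\ell$. ∎

Let $\mathfrak A$ consist of the sets $Z\subseteq W$ whose intersection with the set of all $\mathsf T$-points is finite or cofinite in that set, and likewise for the $\mathsf M$-points. This family is closed under the boolean operations. It is closed under both diamonds too. Indeed, the edges along the rays just shift indices, all points of one sort have the same decorating predecessors, and the edge $a_nRy_0$ affects only one point of the rays.

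**Claim 2.** *If $Z\in\mathfrak A$ and $Z\subseteq C(Z)\cup H(Z,\vec b)$ for some $\vec b$, then $Z=\emptyset$.*

*Proof of Claim 2.* Neither $y_0$ nor $y'_0$ has a $\mathsf T$-predecessor. The only $\mathsf S$-predecessor of any $\mathsf M$-point is $a_n$, where $\beta$ holds. So $y_0,y'_0\notin Z$, and by induction along the rays $Z$ has no $\mathsf M$-points. Hence $Z\subseteq C(Z)$.

No link enters $t'_0$, and the only link into $t'_{i+1}$ comes from $t'_i$. So $Z$ contains no $t'_i$. As $Z\in\mathfrak A$, it then contains only finitely many $\mathsf T$-points. The remaining $\mathsf{ok}$ points are $a_0,\dots,a_n$ and the $t_i$, and from each of them infinitely many $\mathsf T$-points are reachable by links. Since $Z$ is closed under links, it is empty. ∎

By (1) and Claim 2, $W$ is the only pre-fixpoint of $\chi_P(-,\vec b)$ in $\mathfrak A$. So $\mathfrak A$ is an $\mathbf{MLC}_{\chi_P}$-algebra in which $\sharp$ has the constant value $W$, and $\pi_n$ fails at $a_0$.

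Finally, take a connective in $\Delta$ and parameters in $\mathfrak A$. Up to equivalence, the connective is built from $x$ and finitely many $x$-free formulas by $\wedge,\vee,\Diamond^F,\Box^F$. For large $i_0$, each of these $x$-free formulas has a constant truth value on $\{t_i,t'_i\mid i\ge i_0\}$, and also on $\{y_i,y'_i\mid i\ge i_0\}$. Each point in either set has a unique successor, which lies in the other set. By transfinite induction, every approximant of the true least fixpoint is constant on each set. That fixpoint therefore belongs to $\mathfrak A$, so $\mathfrak A$ is an algebra for the extended system as well. ∎

## 6 Construction of a model

Call a model *locally finite* if each point has finitely many successors and predecessors. This section is devoted to the proof of the following.

**Proposition 8.** *If $P$ halts on every input, then every consistent formula has a locally finite model.*

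We first build a tree in which $h$ has its correct meaning and $c$ denotes some fixpoint of $C$. We then make this fixpoint the greatest one, by adding faults where the given formula cannot see them.

It is convenient to regard $c$ and $h$ as primitive symbols. By Proposition 2, every formula is provably equivalent to one in which $\sharp$ occurs only through them. A *premodel* is a Kripke model with a distinguished set interpreting $c$, in which $h(\vec\theta)$ is interpreted as the greatest fixpoint of $H(-,\vec\theta)$. Explicitly, for $\vec\theta=(\theta_0,\bar\theta)$:

> (†) The formula $h(\vec\theta)$ holds at $u$ iff there is a backward path from $u$, with sorts $\mathsf M,\mathsf T,\mathsf M,\dots$, which either is infinite or ends at an $\mathsf M$-point with a predecessor satisfying $\mathsf S\wedge\theta_0\wedge\neg\beta(\bar\theta)$.

If the distinguished set is the greatest fixpoint of $C$, then all formulas have their standard meaning. Inductions on formulas below are first on the nesting depth of $h$, and then on length.

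The *forward depth* $\mathrm{fd}$ is $0$ for variables, $\bot$ and $c$. It is unchanged by $\neg$ and $\Diamond^B$, is the maximum at a disjunction, and increases by one at $\Diamond^F$. Finally, $\mathrm{fd}(h(\theta_0,\bar\theta))=\mathrm{fd}(\theta_0\wedge\neg\beta(\bar\theta))$.

### 6.1 Atoms and ranks

Fix a consistent formula $\varphi$ and a number $d\ge\max(1,\mathrm{fd}(\varphi))$. Let $\Sigma$ be the least set that contains $\varphi$, $C(c)$, $B_d$, $E$ and all sorts, is closed under subformulas, and contains $H(h(\vec\theta),\vec\theta)$ whenever it contains $h(\vec\theta)$. This set is finite, since unfolding creates no new formulas of the form $h(\vec\theta)$.

An *atom* is a consistent conjunction that chooses either $\psi$ or $\neg\psi$ for each $\psi\in\Sigma$. We write $\psi\in A$ when $A$ chooses $\psi$. Distinct atoms are mutually inconsistent, and the disjunction of all atoms is provable.

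Put $A\prec A'$ if $A\wedge\Diamond^FA'$ is consistent, or equivalently if $A'\wedge\Diamond^BA$ is consistent. As usual, a formula $\Diamond^F\psi\in\Sigma$ belongs to $A$ iff $\psi\in A'$ for some $A'\succ A$, and symmetrically for $\Diamond^B$.

Let $V_0$ be the set of atoms containing $E$. Writing $\delta_i=\bigvee V_i$, put
$$V_{i+1}=V_i\cup\{A\mid A\wedge\neg\langle a\rangle\neg\delta_i\text{ is consistent}\}.$$
The sequence stabilizes, say with disjunction $\delta$. Then $\vdash\neg\delta\to\langle a\rangle\neg\delta$, so $\vdash\neg\delta\to E$ by Proposition 6. Since also $\vdash E\to\delta$, we get $\vdash\delta$. Thus each atom lies in some $V_i$, and we call the least such $i$ its *rank*.

An atom $A'\prec A$ is a *permitted predecessor* of $A$ if it meets the following condition: when $A$ has positive rank, and one of $A,A'$ contains $\mathsf M$ and the other contains $\mathsf T$, the rank of $A'$ is smaller than that of $A$.

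If $\Diamond^B\psi\in A$, then some permitted predecessor of $A$ contains $\psi$. For rank $0$ the condition is vacuous. For rank $i+1$, the formula $A\wedge\neg\langle a\rangle\neg\delta_i\wedge\Diamond^BA'$ is consistent for some atom $A'$ containing $\psi$. If the sorts of $A$ and $A'$ alternate as above, this forces $A'\in V_i$.

### 6.2 The tree

We build a tree whose points $u$ are labelled by atoms $L(u)$. The label of the root contains $\varphi$. Each point $u$ has:

- one *forward child* $v$ for each atom $A'\succ L(u)$, with $L(v)=A'$ and an edge $uRv$;
- one *backward child* $v$ for each permitted predecessor $A'$ of $L(u)$, with $L(v)=A'$ and an edge $vRu$.

There are no other edges. Interpreting the variables and $c$ according to the labels gives a locally finite premodel $\mathfrak M$.

The *level* $\mathrm{lev}(u)$ is the number of forward children on the branch from the root to $u$. If $uRv$, then $L(u)\prec L(v)$ and
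$$\mathrm{lev}(u)\le\mathrm{lev}(v)\le\mathrm{lev}(u)+1.\tag{4}$$

**Claim 3.** *If the labels along an infinite backward path from $u$ alternately contain $\mathsf M$ and $\mathsf T$, starting with either, then $E\in L(u)$.*

*Proof of Claim 3.* Suppose not. Since $\vdash\langle a\rangle E\to E$, no label on the path contains $E$, so all have positive rank. Each step of the path goes to a parent or to a backward child. The only predecessors of a backward child are its own backward children. So after finitely many steps, every step goes to a backward child and lowers the rank. This is impossible. ∎

**Claim 4.** *For all $\psi\in\Sigma$, we have $\mathfrak M,u\Vdash\psi$ iff $\psi\in L(u)$.*

*Proof of Claim 4.* The atomic, boolean and modal cases follow from the construction. For $h(\vec\theta)$, let $Z$ be the set of points whose label contains it. Apply the induction hypothesis to $\vec\theta$, and then the boolean and modal steps to the subformulas of $H(h(\vec\theta),\vec\theta)$. This shows that the latter formula belongs to $L(u)$ iff $u\in H(Z,\vec\theta)$. By Proposition 2, $Z$ is a fixpoint of $H(-,\vec\theta)$, so its points satisfy $h(\vec\theta)$.

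Conversely, let $u$ satisfy $h(\vec\theta)$, and take a path as in (†). If the path is finite, then $u$ lies in every fixpoint of $H(-,\vec\theta)$, by induction on its length. If it is infinite, then $L(u)$ contains $\mathsf M$ and, by Claim 3, also $E$. So $u\in Z$ by Proposition 6. ∎

In particular, $\varphi$ holds at the root. By Propositions 2, 5 and 6, the formulas
$$c\to C(c),\qquad\mathsf O\wedge B_d\to c,\qquad\mathsf T\wedge E\to c\tag{5}$$
hold everywhere in $\mathfrak M$. The second of these is our only use of the assumption that $P$ always halts.

### 6.3 Adding faults

For every point $u$ of level at least $d$ that satisfies $\mathsf S\wedge\neg c$, add a new successor $u^*$. Give $u^*$ the sort $\mathsf X$, using its own copy of the decorating chain. This works because $u$ satisfies none of the formulas $\tau_0,\dots,\tau_s$. Make $c$ and all variables false at the new points, and call the resulting premodel $\mathfrak M'$. It is locally finite.

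Old points have gained no predecessors, so their sorts are unchanged. No new point satisfies $\mathsf S$, $\mathsf T$ or $\mathsf M$. Hence the links are unchanged too.

**Claim 5.** *If $u$ is an old point and $\mathrm{lev}(u)+\mathrm{fd}(\psi)\le d$, then $\psi$ has the same truth value at $u$ in $\mathfrak M$ and in $\mathfrak M'$.*

*Proof of Claim 5.* We use induction on $\psi$; the atomic and boolean cases are clear. For $\Diamond^F\psi'$ we have $\mathrm{lev}(u)<d$. So $u$ has no new successor, and by (4) the induction hypothesis applies to the old ones. For $\Diamond^B\psi'$, the predecessors of $u$ are unchanged and have level at most $\mathrm{lev}(u)$.

For $h(\theta_0,\bar\theta)$ we use (†). The backward paths from $u$ and the sorts on them are unchanged, and all their points have level at most $\mathrm{lev}(u)$. So the induction hypothesis applies to $\theta_0\wedge\neg\beta(\bar\theta)$ at these points. ∎

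**Claim 6.** *Suppose that $j\le d$, $\mathrm{lev}(u)+j\ge d$ and $\mathfrak M,u\Vdash\mathsf S\wedge\neg B_j$. Then some point that is not $\mathsf{ok}$ in $\mathfrak M'$ is reachable from $u$ by zero or more links.*

*Proof of Claim 6.* We use induction on $j$. Note that $\neg B_j$ implies $\neg c$. If $\mathrm{lev}(u)\ge d$, or if $u$ is not $\mathsf{ok}$ in $\mathfrak M$, then $u$ itself is not $\mathsf{ok}$ in $\mathfrak M'$.

Otherwise $j\ge1$, and in $\mathfrak M$ the point $u$ has a successor satisfying $\mathsf S\wedge\neg B_{j-1}$. By Claim 4, the forward child of $u$ with the same label satisfies this formula too. It has level $\mathrm{lev}(u)+1$ and is linked from $u$, so the induction hypothesis applies. ∎

**Claim 7.** *In $\mathfrak M'$, the set interpreting $c$ is the greatest fixpoint of $C$.*

*Proof of Claim 7.* This set is a post-fixpoint by (5), since links are unchanged and none of its points has gained a successor.

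Let $Z$ be any post-fixpoint of $C$ in $\mathfrak M'$. It is closed under links and consists of $\mathsf{ok}$ points, all of which are old. By Claim 6 with $j=d$,
$$\text{every }\mathsf S\text{-point of }Z\text{ satisfies }B_d\text{ in }\mathfrak M.\tag{6}$$

Suppose that $u_0\in Z$ does not satisfy $c$. Following links backward inside $Z$, we obtain a sequence $u_0,u_1,\dots$ that is infinite or ends at an origin. Since $c$ is closed under outgoing links, no $u_i$ satisfies $c$. There are three cases.

**Case 1:** the sequence ends at an origin. By (6) and (5), this origin satisfies $c$, a contradiction.

**Case 2:** the sequence is infinite and consists of $\mathsf T$-points. Inserting the midpoints gives a path as in Claim 3. So $u_0$ satisfies $\mathsf T\wedge E$ in $\mathfrak M$, and hence $c$ by (5), a contradiction.

**Case 3:** the sequence is infinite and some $u_i$ satisfies $\mathsf S$. Then all later points satisfy $\mathsf S$, and the links between them are single edges. By induction on $j$, the point $u_{i+j}$ satisfies $\neg B_j$ in $\mathfrak M$. For $j=d$ this contradicts (6). ∎

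By Claim 5, $\varphi$ holds at the root of $\mathfrak M'$. By Claim 7, it holds there in the standard semantics. This proves Proposition 8. ∎

## 7 Proofs of the main theorems

*Proof of Theorem 1.* The construction is effective, and the length of $\pi_n$ is linear in $n$. Validity is Proposition 3. Item 1 follows from Propositions 5 and 7.

For item 2, suppose first that $P$ halts on every input. Proposition 8 gives Kripke completeness. For constructiveness, note that the finite approximants provably imply $\sharp\vec\theta$. Let $\psi$ be any formula that they all provably imply. If $\sharp\vec\theta\wedge\neg\psi$ were consistent, it would hold at a point of a locally finite model. In such a model, all four modalities commute with unions of increasing sequences. So some finite approximant would hold at that point, contradicting soundness. Hence $\vdash\sharp\vec\theta\to\psi$.

Now suppose that $P$ does not halt on $n$. Then $\pi_n$ is valid and unprovable, so the system is incomplete. Each finite approximant of $\sharp(\bot,\dots,\bot)$ validly implies $\neg(\mathsf O\wedge D_n)$. These implications contain no fixpoints, so they are provable in the minimal tense logic. But $\sharp(\bot,\dots,\bot)\to\neg(\mathsf O\wedge D_n)$ is not provable. So the free algebra is not constructive. ∎

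*Proof of Theorem 2.* We use three standard facts [9, 10]: some register machine has a $\Sigma^0_1$-complete halting set; halting on all inputs is a $\Pi^0_2$-complete property of machines; and, by Kleene's recursion theorem, a machine can effectively be given access to its own description.

Item 1 follows from the first fact and Theorem 1, since the theorems are recursively enumerable.

For item 2, hardness follows from the second fact and Theorem 1. Completeness says that every formula is invalid or has a derivation. This is a $\Pi^0_2$ condition, because validity is decidable.

For item 3, let $P$ on input $n$ run the enumeration of $\mathcal D$ for $n$ steps, diverge if $\chi_P$ has appeared, and halt otherwise. If $\chi_P\in\mathcal D$, then $P$ diverges on some input. Its system is then incomplete, contrary to the assumption on $\mathcal D$. So $\chi_P\notin\mathcal D$. Hence $P$ always halts, and $\mathbf{MLC}_{\chi_P}$ is complete.

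For item 4, write derivations over a finite alphabet. Let $P$ on input $n$ inspect all strings of at most $f(n)$ symbols, diverge if one of them is an $\mathbf{MLC}_{\chi_P}$-derivation of $\pi_n$, and halt otherwise. If such a derivation existed, then $P$ would diverge on $n$ although $\pi_n$ is provable, contradicting Theorem 1. So none exists. Hence $P$ always halts, and the system is complete. ∎

## 8 Future research

Several questions remain.

- Does Theorem 2 hold for the converse-free systems of Santocanale and Venema? Our construction uses converse both to hide an invariant and to recover it.
- Is Kripke completeness decidable for connectives of modal depth one? Example 1 shows that it can fail at this depth, but our connectives are deeper.
- Which recursively enumerable degrees occur among the logics $\mathbf{MLC}_\chi$? Theorem 1 reduces the halting set of $P$ to $\mathbf{MLC}_{\chi_P}$, but gives no reduction in the other direction.
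- Undecidability survives the addition of any forward-looking connectives. Is there a connective whose system stays undecidable when all disjunctive connectives of both directions are added?
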